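# A Short Analysis of Population Stratification by Maximum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genetic association studies can be misled when their subjects come from different populations, so one would like to separate the populations using the genetic data alone. Chaudhuri, Halperin, Rao and Zhou proved that, for two populations of equal size, a maximum balanced cut in a dissimilarity graph does this exactly, even with few features per individual.

We give a short, self-contained proof of their theorem. The difference in score between the correct partition and any other balanced cut is an inner product of two independent vectors, so one Chernoff bound and one union bound suffice. With $N$ individuals per population and average squared frequency difference $\gamma$, the proof needs $4\log N/\gamma+2\log N/(N\gamma^2)$ features. This improves the original constants and removes a factor of $\log\log N$.

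## 1 Introduction

A genetic marker may appear to be linked to a disease merely because both are more common in one population than in another. One defense is to cluster the subjects by ancestry first. The question is how much data this takes.

We work in the model of Chaudhuri, Halperin, Rao and Zhou [1]. There are $N$ individuals from each of two populations, and $k$ features. Each individual carries two bits per feature, one from each parent. In population $i$, a bit of feature $j$ equals 1 with probability $p_i^{(j)}$, and all bits are independent. The distance between the populations is
$$\gamma=\frac1k\sum_{j=1}^k\big(p_1^{(j)}-p_2^{(j)}\big)^2>0 .$$

The main theorem of [1], their Theorem 3.1, concerns the complete graph on the individuals, weighted by the score of Section 2. It states that if
$$k\ \ge\ \max\Big(\frac{2^{20}\log N\log\log N}{N\gamma^2},\ \frac{1024\log N}{\gamma}\Big), \tag{1.1}$$
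then the correct partition is the heaviest balanced cut with probability at least $1-1/N$. The authors add that both constants can be lowered to 40.

We prove this conclusion for every $N\ge2$ under the condition
$$k\ \ge\ \frac{4\log N}{\gamma}+\frac{2\log N}{N\gamma^2}. \tag{1.2}$$
Our logarithms are natural; reading (1.1) in base 2 only makes it more demanding. For $N\ge3$, condition (1.1) implies (1.2), even with both constants equal to 40. Indeed $\log\log N>0.09$, so the two terms in (1.2) are then at most $0.1k$ and $0.6k$. The restriction $N\ge3$ is implicit in (1.1).[^1]

Like the original, our result concerns the optimum cut and gives no efficient algorithm for finding it. We do not discuss the separate model-based and bisection results of [1].

[^1]: For $N=1$ the claim is empty. For $N=2$ we have $\log\log N\le0$, and (1.1) read literally is insufficient. Take 1024 features with $p_1^{(j)}=1$, $p_2^{(j)}=0$, and $m$ features with $p_1^{(j)}=p_2^{(j)}=1/2$. The first group contributes a bounded amount to each of the three balanced cuts. The contributions of the second group are exchangeable, and by the central limit theorem they differ by order $\sqrt m$. So the success probability tends to $1/3$ as $m\to\infty$.

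### 1.1 Related Work

The proof in [1], given in full in Zhou's thesis [11], has several stages. It excludes atypical individuals and estimates how this conditioning shifts expectations. For each cut, it controls the feature counts of the misplaced individuals by a union bound over their possible deviations. It then applies a martingale inequality to the remaining bits and transfers the result between conditioned spaces. Zhou [12] follows the same plan with one bit per feature, using an inner product score inspired by Freund and Mansour [3].

These are the closest earlier works, and we keep their outer structure: compare each cut with the correct one, and sum over the number of swapped nodes. Both [1] and [12] observe that only edges between swapped and unswapped nodes matter. Our Lemma 3.1 is that observation in factored form. Once it is factored, none of the stages above is needed.

The order of magnitude in (1.2) is known from later work on subgaussian mixtures. Royer [8] and Giraud and Verzelen [4] obtain it for a semidefinite relaxation of $K$-means. Zhou [13] obtains it for a relaxation of balanced max-cut, using the Hanson–Wright inequality, an operator norm bound and a local analysis of the semidefinite program. For Gaussian mixtures, Ndaoud [7] finds the sharp threshold with two components, and Even, Giraud and Verzelen [2] analyze exact $K$-means. These papers prove more than we do, including partial recovery bounds, by considerably longer arguments. In [4, 7], an inner product of two independent noisy copies of a vector describes the error in classifying one point when all other labels are known. We use such an inner product for every cut.

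The device in Lemma 3.2, replacing a subgaussian factor by a Gaussian, is standard. We take it from Rudelson and Vershynin's proof of the Hanson–Wright inequality [9]; see also [10, Lemma 6.2.3]. The same Gaussian integral is used by Hsu, Kakade and Zhang [6]. We need only the case of two independent scalars, which requires no decoupling and no matrices, and we prove it in full.

## 2 Graph Based Clustering: Diploid Setup

Encode the pair of bits at a feature by their sum minus one. Thus 00 becomes $-1$, both 01 and 10 become $0$, and 11 becomes $1$. An individual $u$ is then a vector $x_u\in\{-1,0,1\}^k$.

### 2.1 The Dissimilarity Score

The weight $score(u,v)$ of an edge is defined in [1] by summing the following table over the features.

| | 00 | 11 | 01 or 10 |
|---|---|---|---|
| **00** | 0 | 2 | 0 |
| **11** | 2 | 0 | 0 |
| **01 or 10** | 0 | 0 | −1 |

By inspection, the entry for encoded values $y,z$ is $y^2+z^2-1-yz$. Hence
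$$score(u,v)=\|x_u\|^2+\|x_v\|^2-k-\langle x_u,x_v\rangle. \tag{2.1}$$

## 3 Graph Based Partitioning

### 3.1 Some Notation

A cut $(S,\bar S)$ is *balanced* if each side has $N$ nodes. Its score $f(S,\bar S)$ is the total weight of its edges. As in [1], we write $(\mathcal P,\bar{\mathcal P})$ for the correct partition and set
$$\mathbf{diff}(S,\bar S)=f(S,\bar S)-f(\mathcal P,\bar{\mathcal P}).$$

After naming its sides suitably, any other balanced cut has the form $(X\cup P,\ Y\cup Q)$. Here $X,Q$ partition population 1, the sets $Y,P$ partition population 2, and
$$|P|=|Q|=L,\qquad |X|=|Y|=N-L,\qquad 1\le L\le N/2 .$$
We say that this cut has $L$ *swapped nodes*. For a set $T$ of individuals, let $x_T=\sum_{u\in T}x_u$. Finally, let $\delta_j=p_1^{(j)}-p_2^{(j)}$, so that $\sum_j\delta_j^2=\gamma k$.

### 3.2 Our Results

**Theorem 3.1.** *Let $N\ge2$ and suppose that (1.2) holds. With probability at least $1-\frac1{N^2-1}\ge1-\frac1N$, the correct partition has a strictly higher score than every other balanced cut.*

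Lemma 3.1 writes $\mathbf{diff}(S,\bar S)$ as a sum over features of products of two independent variables. Lemma 3.2 bounds the exponential moment of one such product. Multiplying over the features bounds the probability that a given cut is bad (Theorem 3.2), and we then sum over cuts.

**Lemma 3.1.** $\mathbf{diff}(X\cup P,\,Y\cup Q)=-\langle x_Q-x_P,\ x_X-x_Y\rangle$.

*Proof.* Every node lies on exactly $N$ edges of a balanced cut, so (2.1) gives
$$f(S,\bar S)=N\sum_u\|x_u\|^2-kN^2-\langle x_S,x_{\bar S}\rangle .$$
Only the last term depends on the cut. Therefore
$$\mathbf{diff}(S,\bar S)=\langle x_X+x_Q,\,x_Y+x_P\rangle-\langle x_X+x_P,\,x_Y+x_Q\rangle=-\langle x_Q-x_P,\,x_X-x_Y\rangle.\qquad\square$$

Call a real random variable $A$ *$(\delta,a)$-subgaussian* if
$$\mathbf E[e^{tA}]\le e^{t\delta+t^2a/2}\quad\text{for all real }t.$$
A Gaussian with mean $\delta$ and variance $a$ satisfies this with equality.

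A bit with mean $p$ is $(p,\frac14)$-subgaussian. This is Hoeffding's lemma [5]: the function $\log(1-p+pe^t)$ has value $0$ and slope $p$ at $t=0$, and its second derivative has the form $r(1-r)\le\frac14$. Multiplying these bounds shows that a sum of $m$ independent bits with coefficients $\pm w$ is $(\delta,\,mw^2/4)$-subgaussian, where $\delta$ is its mean.

**Lemma 3.2.** *Let $A$ and $B$ be independent, with $A$ $(\delta,a)$-subgaussian and $B$ $(\delta,b)$-subgaussian, where $a,b>0$. If $0\le\lambda\le 1/(a+b)$, then*
$$\mathbf E[e^{-\lambda AB}]\le\exp\Big(-\lambda\delta^2+\frac{\lambda^2}{2}\big((a+b)\delta^2+2ab\big)\Big).$$

*Proof.* Let $A'=\delta+\sqrt a\,G$, where $G$ is a standard Gaussian independent of $B$. Apply the hypothesis on $A$ with $B$ fixed, and then the hypothesis on $B$ with $A'$ fixed:
$$\mathbf E[e^{-\lambda AB}]\le\mathbf E[e^{-\lambda A'B}]\le\mathbf E\big[e^{-\lambda\delta A'+\lambda^2b(A')^2/2}\big]=e^{-\lambda\delta^2+\lambda^2b\delta^2/2}\ \mathbf E\big[e^{sG+cG^2/2}\big],$$
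where $s=-\lambda\delta\sqrt a\,(1-\lambda b)$ and $c=\lambda^2ab\le\frac14$. Completing the square gives
$$\mathbf E\big[e^{sG+cG^2/2}\big]=(1-c)^{-1/2}\exp\Big(\frac{s^2}{2(1-c)}\Big).$$
The first factor is at most $e^c$, since $(1-c)^{-1}\le1+2c\le e^{2c}$. As $\lambda a$ and $\lambda b$ lie in $[0,1]$, we have $(1-\lambda b)^2\le1-\lambda b\le1-c$. So the second factor is at most $e^{\lambda^2a\delta^2/2}$. $\square$

**Theorem 3.2.** *Suppose that (1.2) holds, and fix a balanced cut $(S,\bar S)$ with $L$ swapped nodes. Then $\Pr[\mathbf{diff}(S,\bar S)\ge0]\le N^{-4L}$.*

*Proof.* Put
$$A=\frac{x_Q-x_P}{2L},\qquad B=\frac{x_X-x_Y}{2(N-L)},\qquad a=\frac1{4L},\qquad b=\frac1{4(N-L)} .$$
By Lemma 3.1, $\mathbf{diff}(S,\bar S)\ge0$ exactly when $\langle A,B\rangle\le0$.

The $2k$ coordinates $A_j,B_j$ depend on disjoint sets of bits, so they are independent. The offsets $-1$ in the encoding cancel because $|P|=|Q|$. Thus $A_j$ is a sum of $4L$ bits with coefficients $\pm\frac1{2L}$, and its mean is $\delta_j$. Hence $A_j$ is $(\delta_j,a)$-subgaussian. Likewise $B_j$ is $(\delta_j,b)$-subgaussian.

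Choose
$$\lambda=\frac{\gamma}{(a+b)\gamma+2ab}=\frac{8L(N-L)\gamma}{2N\gamma+1},$$
which is at most $1/(a+b)$. Markov's inequality and Lemma 3.2 give
$$\Pr[\langle A,B\rangle\le0]\le\prod_{j=1}^k\mathbf E[e^{-\lambda A_jB_j}]\le\exp\Big(-\lambda\gamma k+\frac{\lambda^2k}{2}\big((a+b)\gamma+2ab\big)\Big)=e^{-\lambda\gamma k/2}.$$
Using $N-L\ge N/2$ and then (1.2),
$$\frac{\lambda\gamma k}{2}\ \ge\ L\cdot\frac{2N\gamma^2k}{2N\gamma+1}\ \ge\ 4L\log N.\qquad\square$$

*Proof of Theorem 3.1.* At most $\binom NL^2\le N^{2L}$ balanced cuts have $L$ swapped nodes. By Theorem 3.2, the probability that some incorrect balanced cut scores at least as high as the correct one is at most
$$\sum_{L\ge1}N^{2L}N^{-4L}=\frac1{N^2-1}.\qquad\square$$

## 4 One Bit per Feature

The same argument proves Zhou's one-bit theorem [12, Theorem 1], again without the factor $\log\log N$. Here $x_u\in\{0,1\}^k$ has independent bits with means $p_i^{(j)}$, and edges are weighted by Hamming distance.

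**Theorem 4.1.** *In the one-bit model, the conclusion of Theorem 3.1 holds whenever $N\ge2$ and*
$$k\ge\frac{8\log N}{\gamma}+\frac{8\log N}{N\gamma^2}.$$

*Proof.* The Hamming distance is $\|x_u\|^2+\|x_v\|^2-2\langle x_u,x_v\rangle$, so Lemma 3.1 holds with its right side doubled. Repeat the proof of Theorem 3.2 with
$$A=\frac{x_Q-x_P}{L},\qquad B=\frac{x_X-x_Y}{N-L},\qquad a=\frac1{2L},\qquad b=\frac1{2(N-L)}.$$
Now $\lambda=2L(N-L)\gamma/(N\gamma+1)$, and so
$$\frac{\lambda\gamma k}{2}\ge L\cdot\frac{N\gamma^2k}{2(N\gamma+1)}\ge4L\log N.$$
The union bound is unchanged. $\square$
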